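# The Price of the Cipher: Secure Multicast through Curious Relays without Private Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multicast over acyclic unit-capacity networks in which each sink has $d$ node-disjoint paths from the source and any $t$ relays may pool what they see. Relays follow the protocol and have no private randomness. One sink alone can be served secretly at rate $d-t$. We construct networks in which no code, linear or not, serves all sinks at a secret rate above $4d\,e^{-\sqrt t/3}$. Conversely, if the paths have at most $D$ links and $d$ is large enough in terms of $t$ and $D$, a linear code achieves rate $d\,(2tD)^{-O(\sqrt t)}$. For large $d$ and $4t^{3/2}\le D\le\exp(t^{o(1)})$, the worst-case secure max-flow is therefore $d\exp(-t^{1/2+o(1)})$. For networks with $N$ relays, we also determine, in terms of Ruzsa–Szemerédi graphs, the coalition sizes for which rate $d-o(N)$ is always achievable.

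## I. Introduction

Without secrecy constraints, multicast costs no more than unicast. Any rate that each sink can receive alone can be delivered to all sinks together [1], and random linear mixing at the relays is enough to do so [2], [3]. Mixing also obscures the data. Lima, Médard and Barros [4] asked whether it thereby provides a free cipher against "nice but curious" relays, which follow the protocol and read whatever they can. They analyzed complete acyclic graphs and left general topologies for later work.

Most of what is known concerns tapped links. If the min-cut is $d$ and any $t$ unit links may be tapped, the secrecy capacity with keys drawn at the source is $d-t$, regardless of the number of sinks [5]. Weak security can be had with no loss of rate [6]. For restricted wiretap sets or randomized relays, determining the capacity is hard [7], [8]. For curious nodes, [9] finds the best routing scheme for one sink. Product-matrix codes [10] were applied to the distribution of secret shares in [11], and to the distribution of keys past one curious node in [12].

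The closest result is due to Sayyari and Langberg [13]. They achieve rate $d-t$ against $t$ colluding nodes when *every* node is $d$-vertex-connected from the source. When only the sinks are, they obtain rates that depend on further structural conditions. Their converse is $d-t$, which leaves open whether connectivity of the sinks alone guarantees a comparable rate.

We show that it does not, by a factor that is superpolynomial in $t$. The underlying conflict is visible with three relays.

*Example 1:* The source has one unit link to each of relays 1 and 2. These send $Z_1$ and $Z_2$ to relay 3. One sink listens to relays 2 and 3, and another to relays 1 and 3. (The same three relays appear in the tightness example of [12].) Either sink alone can receive rate 1 in secret from each single relay. Now suppose both receive rate $R$. The first sink has only $Z_1$ as an advantage over relay 2, so $R\le H(Z_1)$. The advantage of the second over relay 3 is at most what relay 1 withheld, so $R\le 1-H(Z_1)$. Hence $R\le 1/2$.

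A relay that serves several sinks must listen to all the links they need, and so it learns more than it delivers to any one of them. We determine how this loss compounds. All our results concern acyclic unit-capacity networks in which only the source has private randomness, as in [12] and the single-source model of [13]. The contributions are the following.

- *A Converse for All Codes:* There are networks with $d$ disjoint paths to each sink whose secure rate is at most $4d\,e^{-\sqrt t/3}$. For fixed $t$ they have bounded depth and $d^{O(\log\log d)}$ nodes. The bound also applies to equivocation, so weak security does not escape it. For $d=t+1$, the gap between unicast and multicast can be $e^{\Omega(t/\log t)}$.
- *A Nearly Matching Code:* If the paths have at most $D$ links, a time-varying random linear code achieves rate $d/\Lambda$, where $\Lambda=128t^2(8tD)^{\sqrt t}$, provided $d\ge\Lambda$. With paths of length up to $\ln^4 d$, unit rate can thus be guaranteed against $(\ln d)^{2-o(1)}$ colluders, and not against more than $O(\ln^2d)$.
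- *Security Analysis for Dense Networks:* In networks with $N$ relays, rate $d-o(N)$ is always achievable exactly when $t$ times the largest possible number of linear-size induced matchings is $o(N)$. In particular, for fixed $t$ and $d=\Omega(N)$, secrecy costs only a vanishing fraction of $d$.

Section II describes the model. Section III proves the general bounds, Section IV treats dense networks, and Section V concludes. The lemmas are proved in the Appendix.

## II. Problem Setup

A network is a finite acyclic directed graph $G=(V,E)$ without parallel links. It has one source $s$ with no incoming links and a nonempty set of sinks with no outgoing links. All other nodes are *relays*. We write $\Gamma_I(v)$ for the set of links entering $v$, and $[d]=\{1,\dots,d\}$.

Paths from $s$ to $v$ are *disjoint* if they share no intermediate node, and $\kappa(v)$ is the largest number of such paths. The network is *$d$-connected* if $\kappa(u)\ge d$ for every sink $u$. It is *$(d,D)$-connected* if every sink has $d$ disjoint paths of at most $D$ links each. Nothing is assumed about the connectivity of the relays.

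In a code of block length $n$, each link $e$ carries a variable $Z_e$ consisting of $n$ symbols from an alphabet of size $q$. We divide all entropies by $n\log q$, so that $H(Z_e)\le1$. The source produces its outgoing variables from a message $M$ and unlimited private randomness. The *view* of a node is $Y_v=(Z_e)_{e\in\Gamma_I(v)}$, and $Y_W=(Y_v)_{v\in W}$ for a set of nodes $W$. On each outgoing link, a relay sends an arbitrary function of its view.

Public randomness independent of $M$, such as random coding coefficients, is allowed. All entropies are then conditioned on it. A *coalition* is a set of at most $t$ relays, where $t\ge1$.

We use random linear network coding in the following form. Fix a dimension $F$. Each link leaving $s$ receives an independent uniform coding vector in $\mathbb F_q^F$. Each relay $v$ forms a random linear combination $g_v$ of its incoming vectors and assigns $g_e=g_v$ to all its outgoing links. For large $q$, with probability close to one, every node $v\neq s$ satisfies
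$$\operatorname{rank}\{g_e:e\in\Gamma_I(v)\}=\min(F,\kappa(v)).\tag{1}$$
This is standard [2], [3]. Menger's theorem gives the upper bound. Routing along disjoint paths shows that a minor of this order is a nonzero polynomial in the coefficients, which gives the lower bound.

## III. Security of Network Coded Multicast

### A. Secure max-flow

*Definition 1 (Secure Max-Flow):* $\phi_S(G,t)$ is the supremum of the rates $R$ such that, for every $\varepsilon>0$, some code satisfies
$$H(M)\ge R-\varepsilon,\qquad H(M\mid Y_u)\le\varepsilon,\qquad I(M;Y_W)\le\varepsilon$$
for all sinks $u$ and all coalitions $W$.

The name is borrowed from [4], but the secrecy requirement is the information-theoretic one. Our codes will have zero error and zero leakage. Our converses bound $H(Y_u\mid Y_W)$, the amount that a coalition lacks in order to reproduce the view of a sink. Since
$$H(M)-I(M;Y_W)=H(M\mid Y_W)\le H(Y_u\mid Y_W)+H(M\mid Y_u),\tag{2}$$
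we have $\phi_S(G,t)\le\gamma$ whenever every code admits a pair $(W,u)$ with $H(Y_u\mid Y_W)\le\gamma$.

Such a bound also limits the algebraic security of [4], which counts the symbols an observer must guess. For a fixed scalar linear code on uniform source symbols, $H(Y_u\mid Y_W)$ is an integer. If it is less than one, the coalition decodes everything that the sink does.

In the other direction, the precoding argument of [5] turns missing symbols into perfect secrecy.

**Lemma 1.** *Consider a code of block length $n$ in which all views are linear functions of a source vector. Suppose that the view of each sink has a kernel of dimension at most $\beta$, and the view of each coalition has a kernel of dimension at least $\alpha\ge\beta$. Then rate $(\alpha-\beta)/n$ is achievable with zero error and perfect secrecy.*

*Proof:* See the Appendix. ∎

### B. Security Characterization

We begin with the converse. We shall build a stage with $L$ levels in which one colluder removes a fraction of order $1/L$ of the entropy that the coalition still lacks, until that entropy is about $d2^{-L}$. About $L^2$ stages in series then cost a factor exponential in $L$.

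The first ingredient says that a relay with a small view receives little that is specific to a typical incoming link. Similar accounting underlies the bounds for regenerating codes and their secure versions [14], [15].

**Lemma 2.** *Let $v$ be a relay and $Q$ a random variable. For $e\in\Gamma_I(v)$, put*
$$\iota(e)=H\big(Z_e\mid (Z_f)_{f\in\Gamma_I(v)\setminus\{e\}},\,Q\big).$$
*Then $\sum_{e\in\Gamma_I(v)}\iota(e)\le H(Y_v\mid Q)$. If all links of $\Gamma_I(v)\setminus\{e\}$ start in a set $B$ of relays, then $H(Y_v\mid Y_B,Q)\le\iota(e)$.*

*Proof:* See the Appendix. ∎

The second ingredient is a set system that prevents a relay from favoring the incoming link that matters. It adapts the construction with nearly orthogonal vectors of [16], [17].

**Lemma 3.** *Let $d,\lambda\ge2$ be integers and $m=\lceil4\lambda^2\ln d\rceil$. There are a set $\Omega$ of size $(\lambda m)^m$, subsets $P(z),B(z)\subseteq[d]$ for $z\in\Omega$, and maps $f_x:\Omega\to\Omega$ for $x\in[d]$, such that for every $x$:*

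*(a) $\Pr[x\in B(z)]\le3/\lambda$ for uniform $z\in\Omega$;*

*(b) $x\in P(f_x(z))\subseteq B(z)\cup\{x\}$ for all $z$;*

*(c) $f_x$ is at most $\lambda$-to-one.*

*Proof:* See the Appendix. ∎

We now define a *stage*. Fix $L\ge1$ and put $\lambda_i=2^{L+2-i}$ for $1\le i\le L+1$. For $i\le L$, let $\Omega_i$ be given by Lemma 3 with parameter $\lambda_i$. We use the symbols $P,B,f_x$ for all of these systems. A *history* of length $i$ is a sequence $\sigma=(z_1,\dots,z_i)\in\Omega_1\times\dots\times\Omega_i$, and its *active set* is
$$A(\sigma)=[d]\setminus\big(B(z_1)\cup\dots\cup B(z_i)\big).$$
To each history $\sigma$ of length $i$ and each $x\in A(\sigma)$ we assign a relay $p(\sigma,x)$ at level $i$, as follows.

- Level 0 consists of $d$ *inputs* $p(\emptyset,x)$, $x\in[d]$. Each will have exactly one incoming link.
- For each history $\sigma$ of length $i-1<L$ and each $z\in\Omega_i$, level $i$ has a relay $v(\sigma,z)$. It has one incoming link from $p(\sigma,y)$ for each $y\in P(z)\cap A(\sigma)$.
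- For $x\in A(\sigma,z)$, set $p((\sigma,z),x)=v(\sigma,f_x(z))$.

By (b), there is a link from $p(\sigma,x)$ to $p((\sigma,z),x)$. Distinct $x,y\in A(\sigma,z)$ are assigned distinct relays, because $x\in P(f_x(z))$, whereas $P(f_y(z))\subseteq B(z)\cup\{y\}$ does not contain $x$.

For a full history $\mathbf z=(z_1,\dots,z_L)$, let $\ell(x)$ be the largest $i\in\{0,\dots,L\}$ with $x\in A(z_1,\dots,z_i)$. The relays $p((z_1,\dots,z_i),x)$, $0\le i\le\ell(x)$, form a path, and these $d$ paths share no node. Their endpoints form the *output* $O(\mathbf z)$, a $d$-tuple of relays.

**Lemma 4.** *Fix a code on a network containing a stage, and a random variable $Q$. Let $a$ be the largest value of $H(Y_v\mid Q)$ over the relays of the stage. Then some output $O$ satisfies*
$$H(Y_O\mid Q)\le\frac{3d}{2^{L+1}}\min(1,a)+6La.$$

*Proof:* See the Appendix. ∎

**Theorem 1.** *Let $d\ge2$ and $t\ge1$.*

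*(i) There is a $(d,4t^{3/2})$-connected network in which every code admits a coalition $W$ and a sink $u$ with*
$$H(Y_u\mid Y_W)\le4d\,e^{-\sqrt t/3}.$$
*For fixed $t$ and $d\to\infty$, it has $d^{O(\log\log d)}$ nodes.*

*(ii) There is a $d$-connected network in which every code admits a coalition $W$ and a sink $u$ with*
$$H(Y_u\mid Y_W)\le d\exp\Big(-\frac{t}{6\log_2d+10}\Big).$$

*In each case the same bound holds for $\phi_S(G,t)$.*

*Proof:* We arrange copies of the stage in a tree with $t$ generations. The source feeds the inputs of the single stage of generation 1. For $j<t$, every output of every stage of generation $j$ feeds its own stage of generation $j+1$, with one link from its $x$th relay to the $x$th input. Every output of generation $t$ feeds its own sink through $d$ links. Concatenating the paths inside the stages shows that this network is $(d,\,t(L+1)+1)$-connected.

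Fix a code. We walk down the tree and recruit one relay in each generation. Let $W_0=\emptyset$, and let $O_0$ be the inputs of the first stage. In generation $j$, let $v_j$ be a relay of the current stage that maximizes $H(Y_v\mid Y_{W_{j-1}})$, and call the maximum $a_j$. Put $W_j=W_{j-1}\cup\{v_j\}$. Let $O_j$ be the output given by Lemma 4 with $Q=Y_{W_{j-1}}$, and move to the stage or sink that it feeds. Write
$$h_j=H(Y_{O_j}\mid Y_{W_j}),\qquad b=3d/2^{L+1}.$$
Note that $h_0\le d$.

All views in the $j$th stage visited are functions of $Y_{O_{j-1}}$. This applies both to $Y_{O_j}$ and to $Y_{v_j}$, so
$$h_j\le H(Y_{O_{j-1}}\mid Y_{W_{j-1}},Y_{v_j})=h_{j-1}-a_j.\tag{3}$$
Since conditioning does not increase entropy, Lemma 4 gives
$$h_j\le b\min(1,a_j)+6La_j.\tag{4}$$
Adding $6L$ times (3) to (4) eliminates the term $6La_j$ and yields $(6L+1)h_j\le6Lh_{j-1}+b$. Equivalently,
$$h_j-b\le\Big(1-\frac1{6L+1}\Big)(h_{j-1}-b).$$
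The view of the sink $u$ fed by $O_t$ is a function of $Y_{O_t}$. Therefore
$$H(Y_u\mid Y_{W_t})\le h_t\le\tfrac32\,d\,2^{-L}+d\,e^{-t/(6L+1)}.\tag{5}$$

For (i), take $L=\lceil\sqrt t/2\rceil$. Then $t(L+1)+1\le4t^{3/2}$ and $2^{-L}\le e^{-\sqrt t/3}$. Also
$$\frac t{6L+1}\ge\frac t{3\sqrt t+7}\ge\frac{\sqrt t}3-\frac79.$$
As $3/2+e^{7/9}<4$, the bound follows from (5). For fixed $t$, each $\Omega_i$ has size $d^{O(\log\log d)}$. A stage has $\prod_i|\Omega_i|$ outputs and at most $d+L\prod_i|\Omega_i|$ relays, and there are $t$ generations. This gives the stated size.

For (ii), take $L=\lceil\log_2d\rceil$, so that $b\le3$ and (4) gives $h_j\le(6L+3)a_j$. Together with (3), this yields $h_j\le\big(1-\frac1{6L+4}\big)h_{j-1}$, and $6L+4\le6\log_2d+10$.

The statements about $\phi_S$ follow from (2). ∎

When $d>t$, each sink of these networks can be served alone at rate $d-t$, by sending one symbol along each of its paths and applying Lemma 1. For $d=t+1$, part (ii) thus sets a unicast rate of 1 against a multicast rate of $e^{-\Omega(t/\log t)}$.

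We turn to achievability. The next lemma combines (1) with the symmetric matrices of [10]–[13]. In a code of dimension $F$, relays of much smaller connectivity see little, and relays of connectivity at least $F$ can do their job without learning more than their own share.

**Lemma 5.** *For every network and every integer $F\ge2t$, there is, over every sufficiently large finite field, a linear code of block length $F$ with a source vector of dimension $F(F+1)/2$ such that:*

*(a) every sink $u$ with $\kappa(u)\ge F$ recovers the source vector;*

*(b) if every member $v$ of a coalition has $\kappa(v)\le F/(2t)$ or $\kappa(v)\ge F$, then the view of the coalition has a kernel of dimension at least $F^2/8$.*

*Proof:* See the Appendix. ∎

Only a window of connectivities is dangerous for a given $F$. We shall use about $\sqrt t$ disjoint windows, so that one of them contains at most $\sqrt t$ colluders, and switch relays off at random to remove those.

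**Theorem 2.** *Let $t,D\ge1$ be integers and $\Lambda=128t^2(8tD)^{\sqrt t}$. If $d\ge\Lambda$, then every $(d,D)$-connected network satisfies*
$$\phi_S(G,t)\ge d/\Lambda.$$
*This rate is achieved by a linear code with zero error and perfect secrecy.*

*Proof:* Let $J=\lceil\sqrt t\rceil$ and $F_j=\lfloor d/(4(4t)^j)\rfloor$ for $0\le j<J$. Since $d\ge\Lambda$,
$$F_j\ge4t^2,\qquad\frac d{8(4t)^{\sqrt t}}\le F_j\le\frac d4.$$
We also have $F_{j+1}=\lfloor F_j/(4t)\rfloor$, so the open intervals $(F_j/(4t),F_j)$ are pairwise disjoint.

Let $X$ be a random set that contains each relay independently with probability $1/(2D)$. For each $j$ and each value of $X$, devote a fraction $\Pr(X)/J$ of the time to independent uses of the code of Lemma 5 on $G-X$, with $F=F_j$. During this time the relays in $X$ receive nothing. The fractions are rational, so this defines a single linear code of some finite block length $n$, with a public schedule. We estimate the quantities $\beta$ and $\alpha$ of Lemma 1.

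Consider a sink. Its $d$ short paths avoid $X$ independently, each with probability at least $1/2$. By Hoeffding's inequality, fewer than $d/4$ survive with probability at most $e^{-d/8}$. Outside this event the sink decodes for every $j$. Within it, the kernel has dimension at most $(F_j+1)/2\le d/4$ per unit time. Hence we may take
$$\beta/n\le\tfrac d4\,e^{-d/8}<1.$$

Consider a coalition $W$, and condition on $X\setminus W$. For $v\in W$, let $\kappa_0(v)$ be its connectivity after removal of $X\setminus W$ and $W\setminus\{v\}$. Restoring one relay raises a connectivity by at most one. So, whatever $X\cap W$ may be, each $v\in W\setminus X$ has connectivity between $\kappa_0(v)$ and $\kappa_0(v)+t$ in $G-X$.

For some $j$, at most $t/J\le\sqrt t$ members of $W$ have $\kappa_0(v)\in(F_j/(4t),F_j)$. With conditional probability at least $(2D)^{-\sqrt t}$, all these members lie in $X$. In that event, every member of $W\setminus X$ has connectivity either at least $F_j$ or at most
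$$F_j/(4t)+t\le F_j/(2t).$$
Lemma 5(b) then gives a kernel of dimension at least $F_j/8$ per unit time. Averaging over $X\setminus W$ and using $J\le t$, we may take
$$\frac\alpha n\ge\frac1J\,(2D)^{-\sqrt t}\,\frac d{64(4t)^{\sqrt t}}\ge\frac{2d}\Lambda.$$
By Lemma 1, a rate of at least $2d/\Lambda-1\ge d/\Lambda$ is achievable. ∎

Let $\rho(d,D,t)$ be the infimum of $\phi_S(G,t)$ over all $(d,D)$-connected networks.

**Corollary 1.** *(i) If $t\to\infty$ with $4t^{3/2}\le D\le\exp(t^{o(1)})$ and $d\ge\Lambda$, then*
$$\rho(d,D,t)=d\exp\big(-t^{1/2+o(1)}\big).$$

*(ii) If $d\to\infty$ and $D=\lfloor\ln^4d\rfloor$, then the largest $t$ with $\rho(d,D,t)\ge1$ is $\Omega\big((\ln d/\ln\ln d)^2\big)$ and $O(\ln^2d)$.*

*Proof:* Under the hypotheses of (i), Theorems 1 and 2 give
$$\frac{\sqrt t}3-\ln4\le\ln\frac d\rho\le\sqrt t\,\ln(8tD)+\ln(128t^2).$$
For (ii), let $d$ be large. If $t\le\frac1{50}(\ln d/\ln\ln d)^2$, then $\Lambda\le d$, so $\rho\ge1$. If $t=\lceil36\ln^2d\rceil$, then $4t^{3/2}\le D$, so $\rho\le4/d$. Finally, $\rho$ is nonincreasing in $t$. ∎

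## IV. Security of Dense Networks

In the complete acyclic graphs of [4], the number of disjoint paths is comparable to the number of relays. We now treat all networks with this property, with any number of sinks. Let $\operatorname{loss}(N,t)$ be the supremum of $d-\phi_S(G,t)$ over all $d$ and all $d$-connected networks with at most $N$ relays.

A matching in a graph is *induced* if no other edge joins two of its endpoints. Let $\operatorname{RS}(N,k)$ be the largest $r$ such that the edge set of some bipartite graph with $N$ vertices on each side is a disjoint union of $r$ induced matchings of size $k$. For every fixed $\varepsilon>0$ we have $\operatorname{RS}(N,\lceil\varepsilon N\rceil)=o(N)$ [18]. For every sufficiently small fixed $\varepsilon$, this number is at least $N^{\Omega(1/\log\log N)}$ [16].

We need a version of the matching cover theorem of Goel, Kapralov and Khanna [17]. A proof is included for completeness.

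**Lemma 6.** *Let $1\le k\le N$ and $r=\operatorname{RS}(N,k)$. Every bipartite graph $\mathcal H$ with at most $N$ vertices on each side has a subgraph $\mathcal H'$ with at most $16N(r+1)$ edges and the following property. Whenever $\mathcal H$ has a perfect matching between vertex sets $A$ and $B$, the graph $\mathcal H'$ has a matching between $A$ and $B$ of size greater than $|A|-2k$.*

*Proof:* See the Appendix. ∎

**Theorem 3.** *For $1\le k\le N$ and $r=\operatorname{RS}(N,k)$,*
$$\operatorname{loss}(N,t)\le3k+t\Big(\frac{16N(r+1)}k+1\Big),\tag{6}$$
$$\operatorname{loss}(2N,t)\ge k\,\frac{tr}{tr+N}.\tag{7}$$
*Consequently, for any sequence $t=t(N)\ge1$, we have $\operatorname{loss}(N,t)=o(N)$ if and only if*
$$t\cdot\operatorname{RS}(N,\lceil\varepsilon N\rceil)=o(N)\quad\text{for every fixed }\varepsilon\in(0,1).$$

*Proof:* For (6), let $\mathcal H$ be the bipartite graph on two copies of the relay set, with an edge $(v,w)$ for each link from $v$ to $w$. Delete from $G$ every link between relays that is not in the subgraph $\mathcal H'$ of Lemma 6.

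Take $d$ disjoint paths to a sink in the original network. Their links between relays form a perfect matching between a set $A$ of starting points and a set $B$ of endpoints. Replace it by the matching from Lemma 6, and keep the first and last link of each path. In the resulting subgraph, each relay has at most one incoming and one outgoing link. The $d$ walks from the source are therefore disjoint, and each ends at the sink or at an unmatched member of $A$. More than $d-2k$ of them reach the sink.

Next delete the $k$ relays with the most incoming links in $\mathcal H'$, or all relays if there are fewer than $k$. Every sink keeps at least $d-3k$ disjoint paths. Every remaining relay has at most $16N(r+1)/k+1$ incoming links, counting a possible link from the source.

If $d$ is at most the right side of (6), there is nothing to prove. Otherwise, use scalar random linear network coding of dimension $d-3k$. By (1), all sinks decode. A coalition sees at most $t(16N(r+1)/k+1)$ symbols, so Lemma 1 proves (6).

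For (7), take a bipartite graph with sides $U_1,U_2$ of size $N$ whose edges are partitioned into induced matchings $\mathcal M_1,\dots,\mathcal M_r$ of size $k$. Direct its edges from $U_1$ to $U_2$, and add one link from the source to each relay in $U_1$. Let $B_i$ be the set of $N-k$ relays of $U_1$ that $\mathcal M_i$ does not cover. Sink $u_i$ listens to $B_i$ and to the $k$ endpoints of $\mathcal M_i$ in $U_2$. This network has $2N$ relays and is $N$-connected.

Fix a code. Build $W\subseteq U_2$ in $t$ steps, each time taking a relay whose view has the largest entropy given the earlier ones. Let $a=\max_{v\in U_2}H(Y_v\mid Y_W)$. Each step added entropy at least $a$, and $Y_W$ is a function of $Y_{U_1}$. Thus, for every $i$,
$$H(Y_{u_i}\mid Y_W)\le H(Y_{U_1}\mid Y_W)\le N-ta.$$
Since $\mathcal M_i$ is induced, every other link entering one of its endpoints in $U_2$ starts in $B_i$. Lemma 2 with $Q=Y_W$ gives
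$$H(Y_{u_i}\mid Y_W)\le N-k+\sum_{e\in\mathcal M_i}\iota(e).$$
By the same lemma, these $r$ sums total at most $Na$, so one of them is at most $Na/r$. For that $i$,
$$N-H(Y_{u_i}\mid Y_W)\ge\max\Big(ta,\;k-\frac{Na}r\Big)\ge k\,\frac{tr}{tr+N}.$$
With (2), this proves (7).

Suppose that the condition of the theorem holds. As $r\ge1$, inequality (6) with $k=\lceil\varepsilon N\rceil$ gives $\operatorname{loss}(N,t)\le3\varepsilon N+o(N)$ for every $\varepsilon\in(0,1)$. The loss is therefore $o(N)$.

Conversely, suppose that $t\cdot\operatorname{RS}(N,\lceil\varepsilon N\rceil)\ge cN$ for some $c,\varepsilon>0$ and infinitely many $N$. Split each side of an extremal graph into three parts of size at most $N'=\lfloor N/2\rfloor$. Each matching has at least $k'=\lceil\varepsilon N/9\rceil$ edges between one of the nine pairs of parts. Hence
$$\operatorname{RS}(N',k')\ge\operatorname{RS}(N,\lceil\varepsilon N\rceil)/9,$$
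and (7) gives $\operatorname{loss}(N,t)\ge\operatorname{loss}(2N',t)=\Omega(N)$ for these $N$. ∎

By [18], when $t$ is fixed and $d=\Omega(N)$, ordinary random linear network coding on a suitable subgraph, with precoding at the source, is perfectly secret at rate $(1-o(1))d$. By [16], there is a constant $c>0$ such that $N^{1-c/\log\log N}$ colluders can force a loss of $\Omega(N)$, although they cost any single sink only $o(N)$.

## V. Conclusions

When only the source has private randomness, the equality of unicast and multicast rates fails badly against curious relays. For large $d$ and path lengths in the range of Corollary 1, a coalition of $t$ relays divides the guaranteed multicast rate by $\exp(t^{1/2+o(1)})$, whereas it merely subtracts $t$ from the unicast rate. An almost free cipher does exist in dense networks, for the coalition sizes identified in Theorem 3.

Two questions remain open. Theorem 2 weakens as the paths grow longer, and we do not know whether the exponent $1/2$ is still correct when their length is unrestricted. Also, the proof of Theorem 1 uses the fact that relays cannot create entropy. We do not know whether private randomness at the relays always brings the price down to a polynomial in $t$.

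## Appendix

### Proof of Lemma 1

Extending the field does not change the dimension of any kernel, so we may take $q$ as large as we wish. Choose a subspace $C$ of codimension $\beta$ in the source space that meets the kernel of every sink trivially. For a coalition $W$, let $C_W$ be the intersection of $C$ with its kernel, so that $\dim C_W\ge\alpha-\beta$. Choose a linear map $\mu:C\to\mathbb F_q^{\alpha-\beta}$ that is surjective on every $C_W$. Each of these two choices only has to avoid the zeros of finitely many nonzero polynomials, so both are possible for large $q$.

To send a uniform message $M\in\mathbb F_q^{\alpha-\beta}$, the source picks its vector uniformly in $\mu^{-1}(M)$. Every sink recovers this vector, and hence $M$. For any two messages $M,M'$ there is a $c\in C_W$ with $\mu(c)=M'-M$. Translation by $c$ maps $\mu^{-1}(M)$ bijectively onto $\mu^{-1}(M')$ and leaves $Y_W$ unchanged. Thus $Y_W$ is independent of the message. ∎

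### Proof of Lemma 2

Expand $H(Y_v\mid Q)$ by the chain rule over the incoming links. The term for $e$ is conditioned on $Q$ and on only some of the other links, so it is at least $\iota(e)$. For the second claim, the variables $Z_f$ with $f\in\Gamma_I(v)\setminus\{e\}$ are functions of $Y_B$. Hence $H(Y_v\mid Y_B,Q)=H(Z_e\mid Y_B,Q)\le\iota(e)$. ∎

### Proof of Lemma 3

Draw $w_1,\dots,w_d$ independently and uniformly from $\{-1,1\}^m$. For $x\ne y$, Hoeffding's inequality gives
$$\Pr\big[\,|\langle w_x,w_y\rangle|>m/\lambda\,\big]\le2e^{-m/(2\lambda^2)}\le2/d^2.$$
There are fewer than $d^2/2$ pairs, so we can fix vectors with $|\langle w_x,w_y\rangle|\le m/\lambda$ for all $x\ne y$.

Let $\Omega=(\mathbb Z/\lambda m\mathbb Z)^m$ and $\theta_x(z)=\langle z,w_x\rangle\bmod\lambda m$. Reading intervals of integers modulo $\lambda m$, define
$$P(z)=\{x:\theta_x(z)\in[0,m)\},\qquad B(z)=\{x:\theta_x(z)\in[-m,2m)\}.$$
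For uniform $z$ the residue $\theta_x(z)$ is uniform, which proves (a).

Since $\theta_x(z+cw_x)=\theta_x(z)+cm$, there is a unique $c\in\{0,\dots,\lambda-1\}$ with $x\in P(z+cw_x)$. Set $f_x(z)=z+cw_x$ for this $c$. The point $z$ is determined by $f_x(z)$ and $c$, which proves (c).

Finally, let $y\in P(f_x(z))$ with $y\ne x$. Then $\theta_y(z)=\theta_y(f_x(z))-c\langle w_x,w_y\rangle$, and $|c\langle w_x,w_y\rangle|<m$. Hence $y\in B(z)$, which proves (b). ∎

### Proof of Lemma 4

Choose $z_1,\dots,z_L$ independently and uniformly. We bound the expectation of $H(Y_{O(\mathbf z)}\mid Q)$ over this choice. Let $E_i=\{x:\ell(x)=i\}$, so that
$$E_i=A(z_1,\dots,z_i)\cap B(z_{i+1})\qquad(0\le i<L).$$
Given $z_1,\dots,z_i$, each $x$ lies in $E_i$ with probability at most $3/\lambda_{i+1}$. For $i<L$ this is Lemma 3(a). For $i=L$ it holds because $\lambda_{L+1}=2$.

Apply the chain rule to the output relays in increasing order of level. An output relay at level 0 has a single incoming link, so it contributes at most $\min(1,a)$. The expected number of these relays is at most $3d/\lambda_1=3d/2^{L+1}$.

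Now let $1\le i\le L$, and fix $\sigma=(z_1,\dots,z_{i-1})$. For $x\in A(\sigma)$ and $z\in\Omega_i$, let $\iota(z,x)$ be the value of $\iota$ on the link from $p(\sigma,x)$ to $v(\sigma,z)$, or zero if there is no such link. By Lemma 2,
$$\sum_{x\in A(\sigma)}\iota(z,x)\le a\qquad\text{for every }z\in\Omega_i.$$

For $x\in E_i$, the corresponding output relay is $v(\sigma,f_x(z_i))$. By Lemma 3(b), each of its incoming links other than the one from $p(\sigma,x)$ starts at some $p(\sigma,y)$ with $y\in A(\sigma)\cap B(z_i)=E_{i-1}$. These are output relays of level $i-1$, which come earlier in the chain rule. By Lemma 2, the contribution of $x$ is at most $\iota(f_x(z_i),x)$.

This quantity does not depend on $z_{i+1}$. Moreover, by Lemma 3(c), the point $f_x(z_i)$ takes each value with probability at most $\lambda_i/|\Omega_i|$. Given $\sigma$, the expected contribution of level $i$ is therefore at most
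$$\frac3{\lambda_{i+1}}\sum_{x\in A(\sigma)}\mathbb E\,\iota(f_x(z_i),x)\le\frac{3\lambda_i}{\lambda_{i+1}}\cdot\frac1{|\Omega_i|}\sum_{z\in\Omega_i}\sum_{x\in A(\sigma)}\iota(z,x)\le6a.$$
Summing over the levels proves the bound in expectation, and hence for some $\mathbf z$. ∎

### Proof of Lemma 5

Fix coding vectors of dimension $F$ that satisfy (1). The source vector is a symmetric $F\times F$ matrix $S$ over $\mathbb F_q$. We arrange, in topological order, that each relay $v$ learns $Sg_v$. The starting node of every link $e$ then knows $Sg_e$.

- If $e$ enters a sink, or a relay $v$ with $\kappa(v)<F$, it carries the $F$ symbols $Sg_e$. Such a relay obtains $Sg_v$ by linearity.
- If $e$ enters a relay $v$ with $\kappa(v)\ge F$, it carries the single symbol $g_v^TSg_e=g_e^T(Sg_v)$. By (1) the incoming vectors span $\mathbb F_q^F$, so $v$ recovers $Sg_v$. Its whole view is a function of $Sg_v$.

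A sink $u$ with $\kappa(u)\ge F$ learns $S$ on a spanning set of vectors, which proves (a).

For (b), let $T$ be the span of the vectors $g_v$ of the members with $\kappa(v)\ge F$, together with all incoming vectors of the other members. By (1), each member contributes dimension at most $\max(1,F/(2t))=F/(2t)$. Hence $\dim T\le F/2$.

The view of the coalition vanishes whenever $Sg=0$ for all $g\in T$. Such matrices correspond to the symmetric bilinear forms on $\mathbb F_q^F/T$. They form a space of dimension
$$\frac{(F-\dim T)(F-\dim T+1)}2\ge\frac{F^2}8.\qquad∎$$

### Proof of Lemma 6

Call $A\times B$ a *rectangle* if $|A|=|B|=2k$ and $\mathcal H$ has a perfect matching between $A$ and $B$. Fix one such matching for each rectangle. If there are no rectangles, the empty subgraph has the required property, so assume there are some.

We claim that some distribution on the edges of $\mathcal H$ gives every rectangle mass at least $1/(8(r+1))$. Otherwise, by the minimax theorem, there is a distribution on rectangles that covers each edge with probability less than $1/(8(r+1))$. Draw $2(r+1)$ rectangles independently from it.

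Call an edge of the $i$th matching *good* if it lies in none of the other rectangles drawn. Given the $i$th rectangle, each of these $2k$ edges fails to be good with probability less than $1/4$. By Markov's inequality, at least $k$ of them are good with probability greater than $1/2$. In some outcome, therefore, $r+1$ of the matchings have at least $k$ good edges each. Keep exactly $k$ from each. These $r+1$ matchings are disjoint and induced in their union, contrary to the definition of $r$. This proves the claim.

Now sample $16N(r+1)$ edges independently from the distribution of the claim. A given rectangle is missed with probability at most $e^{-2N}$, and there are at most $4^N$ rectangles. Hence some sample $\mathcal H'$ meets all of them.

Suppose that $\mathcal H$ has a perfect matching between $A$ and $B$, while the largest matching between them in $\mathcal H'$ has size at most $|A|-2k$. By König's theorem, at most $|A|-2k$ vertices cover all edges of $\mathcal H'$ between $A$ and $B$. Some $2k$ edges of the perfect matching avoid these vertices. Their endpoints define a rectangle that $\mathcal H'$ does not meet, which is a contradiction. ∎
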